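\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Almost sure limit theorems under association]{Almost sure limit theorems for squared GARCH and other associated processes under heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n$ be the partial sums of a stationary associated sequence, for instance the squares of an augmented GARCH process, and suppose that $(S_n-A_n)/B_n$ converges in distribution. We show that the logarithmic averages along a single path converge almost surely to the same law whenever $B_n$ is regularly varying of index $H<1$. No moment, covariance or mixing condition is needed. The statement is false for every $H\ge1$. For uniformly integrable normed sums we find a condition on $B_n$ which is necessary and sufficient for convergence in probability. As an application we obtain confidence intervals for the variance of a GARCH process which require no knowledge of its tail index or its memory.
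\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

GARCH models for financial returns combine persistent volatility with heavy tails. Following Taberner-Ortiz and Denker \cite{TD}, call a stationary process $(X_n)_{n\in\mathbb Z}$ an augmented GARCH($1,1$) process if
\begin{equation}\label{eq:garch}
X_n=\sigma_n\xi_n,\qquad \Lambda(\sigma_n^2)=\varphi\big(\Lambda(\sigma_{n-1}^2),\xi_{n-1}^2\big).
\end{equation}
Here the $\xi_n$ are i.i.d.\ with mean $0$ and variance $1$, $\sigma_n$ is independent of $(\xi_k)_{k\ge n}$, $\Lambda$ is strictly increasing, and $\varphi$ is increasing in each variable. The classical model has $\Lambda(s)=s$ and $\varphi(s,x)=a_0+(a_1x+b_1)s$.

It is observed in \cite{TD} that the squares $Y_n=X_n^2$ are associated. Put
\begin{equation}\label{eq:GN}
S_n=\sum_{i=1}^nY_i,\qquad T_n=\frac{S_n-A_n}{B_n},\qquad
G_N=\frac1{h_N}\sum_{k=1}^N\frac1k\,\delta_{T_k},
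\end{equation}
where $A_n\in\R$, $B_n>0$ and $h_N=\sum_{k\le N}1/k$. If the covariances of $(Y_n)$ are summable, $A_n=n\E Y_0$ and $B_n=\sqrt n$, a theorem of Peligrad and Shao \cite{PS} shows that $G_N$ converges almost surely to the normal limit of $T_n$. In \cite{TD} the quantiles of $G_N$ are turned into confidence intervals for $\E X_0^2$.

When $\E X_0^4=\infty$ the covariances do not exist, but the squares are still associated. For heavy tails the authors of \cite{TD} introduce independent stable multipliers and appeal to the theorem of Berkes and Dehling \cite{BD}, pointing out that this theorem, which concerns independent variables, does not apply directly to their process. This suggests the following question.

\smallskip
\emph{Is association by itself enough to turn a weak limit theorem for $T_n$ into an almost sure one?}
\smallskip

We prove that it is, provided $B_n$ grows at most like a power $n^H$ with $H<1$, in the sense of \eqref{eq:H} below. The limit law is arbitrary. This covers infinite variance, long memory and their combination, including processes which are not strongly mixing. We also describe what happens at and beyond the boundary $H=1$.

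The almost sure central limit theorem is due to Brosamler \cite{Br} and Schatte \cite{Sch}, and the method of covariance estimates to Lacey and Philipp \cite{LP}. For independent variables, Berkes and Dehling \cite{BD} and Berkes and Cs\'aki \cite{BC} showed that weak limit theorems have almost sure versions under mild conditions. Our results are the counterparts for sums of associated variables. The earlier almost sure theorems under association that we know of \cite{PS,Ma,Go} assume finite variances and conditions on the covariances, and their limits are normal. Weak convergence of associated sums to stable laws was studied by Dabrowski and Jakubowski \cite{DJ}. Almost sure theorems for other dependence structures can be found in \cite{CG} (dynamical systems) and \cite{BNT} (Gaussian functionals).

For independent variables, $T_k$ and $T_n$ are nearly independent when $k\ll n$ because the first $k$ terms can be deleted from $S_n$. Under association the remaining terms still depend on the deleted ones. We use stationarity to replace a function of $T_k$ by the average of its shifts, and then show that this average is concentrated whenever $S_n$ is. Thus the weak limit theorem itself supplies the required bound on the dependence.

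Section \ref{sec:2} contains the statements. The positive results are proved in Section \ref{sec:3}, and the counterexamples are constructed in Section \ref{sec:4}. Section \ref{sec:5} returns to confidence intervals.

\section{Weak and almost sure approximations}\label{sec:2}

Throughout, $(Y_n)_{n\in\mathbb Z}$ is a strictly stationary associated sequence of real random variables, and $S_n,T_n,G_N$ are as in \eqref{eq:GN}. Integrability is assumed only where stated. When it holds we write
\[
\mu=\E Y_0,\qquad \bar S_n=S_n-n\mu,\qquad d_n=\E|\bar S_n|.
\]
Weak convergence is denoted by $\Rightarrow$, and the law of $Z$ by $\mathcal L(Z)$. Consider the condition that, for some $K<\infty$ and $H\in(0,1)$,
\begin{equation}\label{eq:H}
B_n/B_k\le K(n/k)^H\qquad(1\le k\le n).
\end{equation}
By Potter's bounds it holds for every regularly varying sequence of index less than $1$.

\begin{theorem}\label{thm:main}
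Assume \eqref{eq:H} and $T_n\Rightarrow Z$.
\begin{enumerate}
\item Almost surely, $G_N\Rightarrow\mathcal L(Z)$.
\item We have $\sup_n\PP(|T_n|>t)=O(t^{-1/H})$ as $t\to\infty$. In particular $Y_0$ is integrable, and $\E|T_n|^s\to\E|Z|^s$ for $0<s<1/H$.
\item Let $f$ be bounded, Lipschitz and nondecreasing, with $\Var f(Z)>0$. Then the variance of $\int f\,dG_N$ is of exact order $1/\log N$, and
\[
\frac{\int f\,dG_N-\E\int f\,dG_N}{(\Var\int f\,dG_N)^{1/2}}\Rightarrow N(0,1).
\]
\end{enumerate}
\end{theorem}

For $1/2<H<1$ the exponent in (2) is attained by i.i.d.\ stable variables.

For general norming constants the relevant quantity is
\[
r(k,n)=\frac{B_n/n}{B_k/k},
\]
which compares the errors of the sample mean at times $n$ and $k$. We say that $G_N\Rightarrow\mathcal L(Z)$ in probability if $\int f\,dG_N\to\E f(Z)$ in probability for every bounded Lipschitz $f$.

\begin{theorem}\label{thm:crit}
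Let $B_n>0$ be arbitrary and let $T_n\Rightarrow Z$. If
\begin{equation}\label{eq:crit}
\lim_{N\to\infty}\frac1{(\log N)^2}\sum_{1\le k\le n\le N}\frac{1\wedge r(k,n)}{kn}=0,
\end{equation}
then $G_N\Rightarrow\mathcal L(Z)$ in probability. If $Z$ is not constant and $(T_n)$ is uniformly integrable, then \eqref{eq:crit} is also necessary for this convergence.
\end{theorem}

\begin{remark}
Condition \eqref{eq:crit} holds for $B_n\sim n\exp(-(\log\log n)^2)$. It fails for $B_n\sim n/(\log n)^\beta$, however large $\beta$ is. Uniform integrability cannot be omitted from the converse: i.i.d.\ Cauchy variables have $B_n=n$ and satisfy the almost sure limit theorem \cite{BD}.
\end{remark}

When the weights $1/k$ fail, others can take their place. The form of the weights in the next theorem is borrowed from \cite{BC}.

\begin{theorem}\label{thm:clock}
Let $(Y_n)$ be ergodic, integrable and not constant. Put $T_n=\bar S_n/d_n$ and $c_n=\max_{k\le n}kd_1/d_k$. Then $c_n\to\infty$, and for every bounded Lipschitz $f$
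\[
\lim_{N\to\infty}\frac1{\log c_N}\sum_{k=2}^N\log\frac{c_k}{c_{k-1}}\,\big[f(T_k)-\E f(T_k)\big]=0\qquad\text{a.s.}
\]
In particular, any weak limit theorem for $T_n$ holds almost surely with these weights.
\end{theorem}

Finally, the range $H<1$ in Theorem \ref{thm:main} cannot be enlarged.

\begin{theorem}\label{thm:sharp}
For every $H\ge1$ there are an ergodic stationary associated sequence and a regularly varying sequence $B_n$ of index $H$ such that $T_n=S_n/B_n\Rightarrow Z$ with $Z$ not constant, but $G_N$ does not converge to $\mathcal L(Z)$, even in probability.
\end{theorem}

\section{Association}\label{sec:3}

\begin{definition}
A family of random variables is associated if $\Cov(f,g)\ge0$ whenever $f$ and $g$ are coordinatewise nondecreasing functions of finitely many of its members and the covariance exists.
\end{definition}

\begin{remark}\label{rem:facts}
The following known results will be used.
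\begin{enumerate}
\item Independent variables are associated, and so is the union of independent associated families. Association is preserved by nondecreasing functions and by limits in distribution \cite{EPW}.
\item A Gaussian family with nonnegative covariances is associated \cite{Pi}.
\item Let $(\zeta_i)_{i\ge1}$ be associated, with $\inf_i\Var\zeta_i>0$ and $\sup_i\E|\zeta_i|^3<\infty$. Suppose that $u(m)=\sup_i\sum_{j:|j-i|\ge m}\Cov(\zeta_i,\zeta_j)$ is finite for $m=0$ and tends to $0$. Then the standardized partial sums converge weakly to $N(0,1)$ \cite{CoG}.
\end{enumerate}
\end{remark}

We write $\theta$ for the shift, so that $Y_i\circ\theta=Y_{i+1}$. The letter $C$ denotes constants whose value may change from line to line.

\subsection{Contractions}

Call $F:\R^n\to\R$ a \emph{contraction} if $|F(x)-F(y)|\le\sum_i|x_i-y_i|$. The random variable $F=F(Y_1,\dots,Y_n)$ is then called a contraction of $Y_1,\dots,Y_n$. Both $S_n+F$ and $S_n-F$ are nondecreasing functions of the $Y_i$. Newman \cite{Ne} used this observation to compare covariances. We use it to compare distributions.

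\begin{lemma}\label{lem:contr}
Let $F$ be a contraction of $Y_1,\dots,Y_n$.
\begin{enumerate}
\item There is a constant $z_F$ such that, for all $a\in\R$ and $t\ge0$,
\[
\PP(|F-z_F|>4t)\le4\,\PP(|S_n-a|>t).
\]
\item If $Y_0$ is integrable, then $\E|F-\E F|\le2d_n$. The factor $2$ can be omitted if $F$ is nondecreasing. In particular, $d_n$ is nondecreasing in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $U_\pm=(S_n\pm F)/2$ are nondecreasing contractions, with sum $S_n$ and difference $F$.

(1) Let $z_\pm$ be medians of $U_\pm$, and put $z=z_++z_-$ and $z_F=z_+-z_-$. We may assume that $q=\PP(|S_n-a|>t)<1/4$. By association,
\[
\PP(S_n\ge z)\ge\PP(U_+\ge z_+)\,\PP(U_-\ge z_-)\ge1/4,
\]
and likewise $\PP(S_n\le z)\ge1/4$. Hence $|z-a|\le t$. Again by association,
\[
\tfrac12\PP(U_+-z_+>2t)\le\PP(U_+-z_+>2t,\ U_-\ge z_-)\le\PP(S_n-z>2t).
\]
Adding the analogous bound for the lower tail gives
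\[
\PP(|U_+-z_+|>2t)\le2\,\PP(|S_n-z|>2t)\le2q.
\]
The same holds for $U_-$, and (1) follows.

(2) Let $U$ be a nondecreasing contraction and $\bar U=U-\E U$. Since $S_n-U$ is nondecreasing,
\[
d_n\ge\E[\bar S_n\sgn\bar U]=\E|\bar U|+\Cov(S_n-U,\sgn\bar U)\ge\E|\bar U|.
\]
Apply this to $U_+$, to $U_-$ and to $S_{n-1}$.
\end{proof}

Put
\[
\omega_n(\delta)=\E\big[1\wedge\delta|T_n|\big].
\]
This function is nondecreasing, and $\omega_n(\lambda\delta)\le\lambda\omega_n(\delta)$ for $\lambda\ge1$. Integrating Lemma \ref{lem:contr}(1) with $a=A_n$ gives
\begin{equation}\label{eq:contr}
\E\big[1\wedge\delta|F-z_F|/B_n\big]\le4\omega_n(4\delta)\le16\,\omega_n(\delta).
\end{equation}
The first consequence is that a short sum is nearly constant on the scale of a long one.

\begin{lemma}\label{lem:short}
There is an absolute constant $C$ such that, for $1\le s\le n$ and a suitable number $z=z(s,n)$,
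\[
\E\big[1\wedge|S_s-z|/B_n\big]\le C\omega_n\big(\sqrt{s/n}\big).
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor n/s\rfloor\ge n/(2s)$ and $\eta_j=S_{js}-S_{(j-1)s}$ for $1\le j\le m$. Take an independent copy $(\eta_j')$ of $(\eta_j)$, and put
\[
\Delta_j=(\eta_j-\eta_j')/B_n,\qquad Q=\Big(\sum_j\Delta_j^2\Big)^{1/2},\qquad R=\sum_j\varepsilon_j\Delta_j,
\]
where the $\varepsilon_j$ are independent symmetric signs, independent of everything else.

Given the $\Delta_j$, the second moment of $R$ is $Q^2$ and the fourth is at most $3Q^4$. By the Paley--Zygmund inequality, $|R|\ge Q/2$ with conditional probability at least $3/16$. With stationarity and the Cauchy--Schwarz inequality we get
\[
\E[1\wedge|\Delta_1|]=\E\,\frac1m\sum_j(1\wedge|\Delta_j|)
\le\E\Big[1\wedge\frac Q{\sqrt m}\Big]\le\frac{32}3\,\E\Big[1\wedge\frac{|R|}{\sqrt m}\Big].
\]
Given the signs, $B_nR$ is the difference of two copies of a contraction of $Y_1,\dots,Y_n$. By \eqref{eq:contr}, the last expectation is at most $32\,\omega_n(m^{-1/2})$. By Fubini's theorem, some value $z$ of $\eta_1'$ has the required property.
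\end{proof}

\subsection{A covariance inequality}

All our positive results rest on the next estimate. It holds for any choice of $A_n$ and $B_n$.

\begin{proposition}\label{prop:cov}
Let $t_1,\dots,t_p\in(0,1]$ and $\mathbf T_n=(S_{\lfloor nt_1\rfloor},\dots,S_{\lfloor nt_p\rfloor})/B_n$. Let $f,g:\R^p\to[-1,1]$ be $1$-Lipschitz for the maximum norm. Then for $k\le n$
\[
\big|\Cov\big(f(\mathbf T_k),g(\mathbf T_n)\big)\big|\le Cp\;\omega_n\big(r(k,n)^{1/3}\big),
\]
where $C$ is an absolute constant.
\end{proposition}

Centering constants can be absorbed into $f$ and $g$. So the bound applies in particular to $\Cov(f(T_k),g(T_n))$.

\begin{proof}
We first note a consequence of \eqref{eq:contr}. Let $U,U'$ take values in $[-1,1]$, and suppose that $B_nU/\delta$ is a contraction of $Y_1,\dots,Y_n$. Then $\E[1\wedge|U-z|]\le16\omega_n(\delta)$ for some $z$, which can be taken in $[-1,1]$. Therefore
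\begin{equation}\label{eq:UU}
|\Cov(U,U')|\le2\E|U-z|\le64\,\omega_n(\delta).
\end{equation}
Write $r=r(k,n)$. If $r>1$, the claim follows from \eqref{eq:UU} with $U=g(\mathbf T_n)$ and $\delta=1$.

Let $r\le1$, and put $\gamma=r^{2/3}/2$ and $\ell=\lceil\gamma n/k\rceil$. Then $(\ell-1)k<\gamma n$. Also $\ell k\le n$, since $\ell=1$ if $k>n/2$, while $\ell k\le\gamma n+k\le n$ otherwise. For $0\le j<\ell$ let
\[
f_j=f(\mathbf T_k)\circ\theta^{jk},\qquad g_j=g(\mathbf T_n)\circ\theta^{jk},\qquad \bar f=\frac1\ell\sum_{j<\ell}f_j.
\]
By stationarity $\Cov(f_j,g_j)$ does not depend on $j$. Hence
\begin{equation}\label{eq:split}
\Cov(f_0,g_0)=\Cov(\bar f,g_0)+\frac1\ell\sum_{j<\ell}\Cov(f_j,g_j-g_0).
\end{equation}

The $f_j$ depend on disjoint blocks of $Y_1,\dots,Y_n$, so $\ell B_k\bar f$ is a contraction of these variables. Since $B_n/(\ell B_k)\le r/\gamma=2r^{1/3}$, the first term of \eqref{eq:split} is at most $128\,\omega_n(r^{1/3})$ in absolute value, by \eqref{eq:UU}.

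Now let $1\le j<\ell$ and $s=jk$, so that $s<\gamma n$. The $i$-th coordinate of $\mathbf T_n\circ\theta^s-\mathbf T_n$ is
\[
\big(S_s\circ\theta^{\lfloor nt_i\rfloor}-S_s\big)/B_n.
\]
Both sums in this difference have the law of $S_s$. Lemma \ref{lem:short} therefore gives
\[
\E|g_j-g_0|\le Cp\,\omega_n(\sqrt\gamma)\le Cp\,\omega_n(r^{1/3}).
\]
As $|\Cov(f_j,g_j-g_0)|\le2\E|g_j-g_0|$, the proof is complete.
\end{proof}

\subsection{Moments}

Tightness of $(T_n)$ makes $\sup_n\omega_n(\delta)$ tend to $0$ with $\delta$. Almost sure convergence requires a rate, and under \eqref{eq:H} a rate is automatic.

\begin{proposition}\label{prop:mom}
If \eqref{eq:H} holds and $(T_n)$ is tight, then
\[
\sup_n\E|T_n|<\infty\qquad\text{and}\qquad\sup_n\PP(|T_n|>t)=O(t^{-1/H}).
\]
\end{proposition}

\begin{proof}
In this proof the constants do not depend on $k$ or $m$. Choose $t_0$ with $\PP(|T_n|>t_0)\le1/16$ for all $n$. Fix $k$, and let
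\[
\eta_j=S_{jk}-S_{(j-1)k},\qquad \Sigma_m=\sum_{j=1}^m|\eta_j-A_k|.
\]
Then $\Sigma_m$ is a contraction of $Y_1,\dots,Y_{mk}$. By Lemma \ref{lem:contr}(1) there are numbers $z_m$ with
\begin{equation}\label{eq:Sigma}
\PP(|\Sigma_m-z_m|>4tB_{mk})\le4\,\PP(|T_{mk}|>t)\qquad(t\ge0).
\end{equation}
For $t=t_0$ the right side is at most $1/4$. Since $\Sigma_1=B_k|T_k|$, this gives $z_1\le5t_0B_k$.

Next, $\Sigma_{2m}=\Sigma_m+\Sigma_m\circ\theta^{mk}$, and three events of probability at least $3/4$ have a common point. Hence
\[
|z_{2m}-2z_m|\le4t_0(B_{2mk}+2B_{mk})\le16t_0Km^HB_k.
\]
Divide by $2m$ and sum over $m=1,2,4,\dots$. Because $H<1$, we obtain $z_m/m\le CB_k$ for every power of two $m$.

By \eqref{eq:Sigma}, tightness and $B_{mk}/m\to0$, we have $(\Sigma_m-z_m)/m\to0$ in probability. By the ergodic theorem for nonnegative variables, $\Sigma_m/m$ converges a.s.\ to $\E(|S_k-A_k|\mid\mathcal I)\in[0,\infty]$, where $\mathcal I$ is the invariant $\sigma$-field of $\theta^k$. This limit is therefore at most $CB_k$ a.s., and so $\E|T_k|\le C$.

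It follows that $Y_0$ is integrable, $|A_n-n\mu|\le CB_n$ and $d_n\le2CB_n$. Thus $d_{mk}\le\lambda:=C_1m^HB_k$ for all $m,k$ and a constant $C_1>0$. Put $\bar\eta_j=\eta_j-k\mu$. For fixed signs $\varepsilon_j$, the sum $\sum_{j\le m}\varepsilon_j\bar\eta_j$ is a centered contraction. Averaging Lemma \ref{lem:contr}(2) over the signs and using Khintchine's inequality, we find
\[
\E\max_{j\le m}|\bar\eta_j|\le\E\Big(\sum_{j\le m}\bar\eta_j^2\Big)^{1/2}
\le2\,\E\Big|\sum_{j\le m}\varepsilon_j\bar\eta_j\Big|\le4\lambda.
\]
So the contraction $F=\sum_{j\le m}(|\bar\eta_j|-8\lambda)^+$ vanishes with probability at least $1/2$. Consequently $\frac12\E F\le\E|F-\E F|\le2\lambda$. On the other hand, $\E F\ge m\lambda\,\PP(|\bar S_k|>9\lambda)$. Hence
\[
\PP\big(|\bar S_k|>9C_1m^HB_k\big)\le4/m\qquad(k,m\ge1).
\]
Together with $|A_k-k\mu|\le CB_k$, this is the tail bound.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main}, \ref{thm:crit} and \ref{thm:clock}}

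The following form of the strong law is standard (compare \cite{LP,BC}).

\begin{lemma}\label{lem:slln}
Let $w_k\in[0,1]$ and $D_n=w_1+\dots+w_n\to\infty$. Let $\chi_k$ be uniformly bounded random variables with $|\E\chi_k\chi_n|\le Ce^{-\delta(D_n-D_k)}$ for $k\le n$, where $\delta>0$. Then $D_N^{-1}\sum_{k\le N}w_k\chi_k\to0$ a.s.
\end{lemma}

\begin{proof}
Since $\sum_{n\ge k}w_ne^{-\delta(D_n-D_k)}\le1+1/\delta$, the average has second moment $O(1/D_N)$. It therefore tends to $0$ a.s.\ along $N_i=\min\{N:D_N\ge i^2\}$. As $D_{N_{i+1}}/D_{N_i}\to1$ and the $\chi_k$ are bounded, the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (2) follows from Proposition \ref{prop:mom}, which also gives $\omega_n(x)\le Cx$. By \eqref{eq:H}, $r(k,n)\le K(k/n)^{1-H}$. Thus Proposition \ref{prop:cov} yields, for bounded Lipschitz $f$,
\begin{equation}\label{eq:decay}
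|\Cov(f(T_k),f(T_n))|\le C_f\,(k/n)^{\delta}\qquad(k\le n),\qquad\delta=(1-H)/3.
\end{equation}
Since $h_n-h_k\le\log(n/k)$, Lemma \ref{lem:slln} applies with $w_k=1/k$ and $\chi_k=f(T_k)-\E f(T_k)$. It shows that $\int f\,dG_N\to\E f(Z)$ a.s. A countable family of such $f$ determines weak convergence, and (1) follows.

For (3) put $\zeta_i=\sum_{2^i\le k<2^{i+1}}\chi_k/k$. These variables are uniformly bounded, and they are associated because $f$ is nondecreasing. By \eqref{eq:decay},
\[
0\le\Cov(\zeta_i,\zeta_j)\le C2^{-\delta|i-j|}.
\]
We claim that $\liminf_i\Var\zeta_i>0$. Let $k\le n$ tend to infinity with $n/k\to1$. Lemma \ref{lem:short}, applied to $S_n-S_k$, gives numbers $v=v(k,n)$ such that
\[
T_n-\frac{B_k}{B_n}T_k-v\to0\qquad\text{in probability.}
\]
As $Z$ is not constant, the convergence of types theorem shows that $B_k/B_n\to1$ and $v\to0$. Hence $\E\chi_k\chi_n\to\Var f(Z)$. So there are $\epsilon>0$ and $k_0$ with
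\[
\E\chi_k\chi_n\ge\tfrac12\Var f(Z)\qquad\text{for }k_0\le k\le n\le(1+\epsilon)k.
\]
All other covariances are nonnegative, and the claim follows.

The variance of $\zeta_0+\dots+\zeta_i$ is therefore of exact order $i$, and Remark \ref{rem:facts}(3) applies after finitely many terms are discarded. Finally, $\sum_{k\le N}\chi_k/k$ differs from $\sum_{i\le\log_2N}\zeta_i$ by a bounded quantity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
By tightness, $\omega(\delta)=\sup_n\omega_n(\delta)$ tends to $0$ with $\delta$. For $0<\epsilon<1$ we have
\[
\omega(r^{1/3})\le\omega(\epsilon^{1/3})+(1\wedge r)/\epsilon.
\]
Hence \eqref{eq:crit} and Proposition \ref{prop:cov} imply $\Var\int f\,dG_N\to0$ for bounded Lipschitz $f$. Since $\E\int f\,dG_N\to\E f(Z)$, sufficiency follows.

Conversely, let $(T_n)$ be uniformly integrable, let $Z$ be nonconstant, and suppose that $G_N\Rightarrow\mathcal L(Z)$ in probability. Then
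\[
d_n/B_n=\E|T_n-\E T_n|\to\E|Z-\E Z|>0.
\]
As $d_n\ge d_1>0$, the ratios $d_n/B_n$ lie between two positive constants. Truncating the identity function and using uniform integrability, we see that
\[
M_N=\frac1{h_N}\sum_{k\le N}\frac{T_k-\E T_k}k=\frac1{h_N}\sum_{k\le N}\frac{\bar S_k}{kB_k}\to0\qquad\text{in }L^1.
\]
We test $M_N$ against $M_N'=h_N^{-1}\sum_{n\le N}n^{-1}\sgn\bar S_n$, which is bounded by $1$. By association, $\E[\bar S_k\sgn\bar S_n]\ge0$ for all $k$ and $n$. For $n\ge k$, the inequality $\bar S_k\sgn\bar S_n\ge|\bar S_n|-|\bar S_n-\bar S_k|$ gives
\[
\E[\bar S_k\sgn\bar S_n]\ge d_n-d_{n-k},
\]
where $d_0=0$. Moreover,
\[
\sum_{n=k}^N\frac{d_n-d_{n-k}}n\ge\sum_{n=k}^Nd_n\Big(\frac1n-\frac1{n+k}\Big)-\sum_{n<k}\frac{d_n}{n+k}
\ge\frac k2\sum_{n=k}^N\frac{d_n}{n^2}-d_k.
\]
Therefore, for some $c>0$,
\[
h_N^2\,\E|M_N|\ge h_N^2\,\E[M_NM_N']\ge c\sum_{k\le n\le N}\frac{B_n}{n^2B_k}-Ch_N.
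\]
Since $B_n/(n^2B_k)=r(k,n)/(kn)$, condition \eqref{eq:crit} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clock}]
The mean ergodic theorem gives $d_n/n\to0$, so $c_n\to\infty$. The sequence $d_n$ is positive, nondecreasing and subadditive. Hence $d_n\le\lceil n/k\rceil d_k\le2nd_k/k$ for $k\le n$, and
\[
nd_1/d_n\le c_n\le2nd_1/d_n,\qquad 1\le c_k/c_{k-1}\le k/(k-1).
\]
Put $w_1=0$ and $w_k=\log(c_k/c_{k-1})\in[0,1]$, so that $D_n=\log c_n$. With $B_n=d_n$ we have $\E|T_n|=1$ and
\[
r(k,n)\le2c_k/c_n=2e^{-(D_n-D_k)}.
\]
By Proposition \ref{prop:cov}, Lemma \ref{lem:slln} applies with $\delta=1/3$.
\end{proof}

\section{Norming of index at least one}\label{sec:4}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{The case $H=1$.} The function $1/\log(e+x)$ is convex and decreases to $0$ on $[0,\infty)$. By P\'olya's criterion there is a centered stationary Gaussian sequence with $\Cov(Y_0,Y_n)=1/\log(e+|n|)$. It is ergodic, and it is associated by Remark \ref{rem:facts}(2). Take $B_n^2=\Var S_n\sim n^2/\log n$, so that each $T_n$ is standard normal. For large $N$ we have $r(k,n)\ge1/2$ whenever $\sqrt N\le k\le n\le N$. Thus \eqref{eq:crit} fails, and Theorem \ref{thm:crit} gives the claim.

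\emph{The case $H>1$.} We start from independent heavy tailed jumps and switch them on and off according to their size. Let $\alpha=1/H$. For $n\in\mathbb Z$ and $j\ge1$, let $P_{n,j}$ be independent Poisson variables with mean $j^{-1-\alpha}$. Put $u_j=\log\log(j+2)$ and $I_j=[u_j,u_j+1]$. Independently of the $P_{n,j}$, let $(\Gamma_{n,j})$ be a centered Gaussian field with
\[
\Cov(\Gamma_{n,j},\Gamma_{n',j'})=\int_{I_j\cap I_{j'}}\exp\big(-|n-n'|e^{-e^s}\big)\,ds.
\]
This kernel is positive semidefinite, being an integral of products of such kernels. Define
\[
U_{n,j}=\mathbf 1_{\{\Gamma_{n,j}>0\}},\qquad Y_n=\sum_{j\ge1}jP_{n,j}U_{n,j}.
\]
Almost surely the sum has finitely many nonzero terms. The sequence $(Y_n)$ is stationary, and it is associated by Remark \ref{rem:facts}(1) and (2). The covariances of $\Gamma$ tend to $0$ as $|n-n'|\to\infty$. So $(Y_n)$ is a factor of the product of two mixing systems, and hence ergodic.

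Let $T_n=n^{-H}S_n$ and $L_n=n^{-H}\sum_{i=1}^n\sum_jjP_{i,j}$. For $\lambda>0$,
\[
-\log\E e^{-\lambda L_n}=n\sum_jj^{-1-\alpha}\big(1-e^{-\lambda j/n^H}\big)\to\int_0^\infty(1-e^{-\lambda x})x^{-1-\alpha}\,dx.
\]
Thus $L_n\Rightarrow L$, a positive $\alpha$-stable variable. Put $J_n=\lceil n^H\rceil$ and $U_n^*=U_{0,J_n}$. We claim that
\begin{equation}\label{eq:switch}
T_n-U_n^*L_n\to0\qquad\text{in probability.}
\end{equation}
Fix $\epsilon\in(0,1)$. The terms with $j<\epsilon n^H$ contribute to $L_n$ a quantity of mean $O(\epsilon^{1-\alpha})$. Those with $j>n^H/\epsilon$ all vanish with probability $1-O(\epsilon^\alpha)$. The contribution of the remaining $j$ has a mean which is bounded in $n$. For these $j$ and for $1\le i\le n$,
\[
\Cov(\Gamma_{i,j},\Gamma_{0,J_n})\ge(1-|u_j-u_{J_n}|)\,e^{-n/j}\to1
\]
uniformly, because $H>1$. So $\PP(U_{i,j}\ne U_n^*)\to0$ uniformly in this range. As $P$ and $\Gamma$ are independent, \eqref{eq:switch} follows. Hence $T_n\Rightarrow UL$, where $U$ is uniform on $\{0,1\}$ and independent of $L$.

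Take $f(x)=1\wedge x^+$, so that $f(U_n^*L_n)=U_n^*f(L_n)$. By \eqref{eq:switch} and $\Cov(f(L_k),f(L_n))\ge0$, uniformly for $\sqrt N\le k\le n\le N$,
\[
\Cov(f(T_k),f(T_n))\ge\Cov(U_k^*,U_n^*)\,(\E f(L))^2-o(1).
\]
In this range $\Gamma_{0,J_k}$ and $\Gamma_{0,J_n}$ have a correlation $\rho\ge1-\log2-o(1)$. Therefore $\Cov(U_k^*,U_n^*)=(2\pi)^{-1}\arcsin\rho$ is bounded away from $0$. All other covariances of the $f(T_k)$ are nonnegative. Hence the bounded variables $\int f\,dG_N$ have variances bounded away from $0$, and cannot converge in probability to a constant.
\end{proof}

\section{Inference on the variance of GARCH processes}\label{sec:5}

For $Y_n=X_n^2$ with $X_n$ as in \eqref{eq:garch}, the mean $\mu$ is the variance of the process. Under heavy tails or long memory, neither $B_n$ nor the limit law is known to the statistician. Logarithmic averaging estimates the limit law. To remove $B_n$ we divide by a functional of the recentered partial sums, in the spirit of Lobato \cite{Lo}.

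From the observations $Y_1,\dots,Y_N$ compute
\[
V_k=\frac1k\sum_{j=1}^k\Big|S_j-\frac jkS_k\Big|,\qquad
\hat R_k=\frac{S_k-kS_N/N}{V_k},\qquad
\hat G_N=\frac1{h_N}\sum_{k=1}^N\frac1k\,\delta_{\hat R_k}.
\]
A ratio with denominator $0$ is read as $0$. Let $q_u$ be the $u$-quantile of $\hat G_N$, and for $0<\alpha<1$ put
\[
\mathcal C_N=\Big[\frac{S_N-q_{1-\alpha/2}V_N}N,\ \frac{S_N-q_{\alpha/2}V_N}N\Big].
\]

\begin{theorem}\label{thm:ci}
Let $(Y_n)$ be stationary, associated and integrable, and let $B_n$ be regularly varying of index $H\in(0,1)$. Assume that the finite dimensional distributions of $W_n(t)=\bar S_{\lfloor nt\rfloor}/B_n$, $0\le t\le1$, converge to those of a process $Z$ with $\PP(Z(1)\ne0)>0$. Then $Z$ has a measurable version, and
\[
V=\int_0^1|Z(t)-tZ(1)|\,dt\in(0,\infty)\qquad\text{a.s.}
\]
Let $G$ be the law of $Z(1)/V$. Then $\bar S_N/V_N\Rightarrow G$, and $\hat G_N\Rightarrow G$ in probability. The length of $\mathcal C_N$ is $O(B_N/N)$ in probability. If $G$ has no atoms, then
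\[
\lim_{N\to\infty}\PP(\mu\in\mathcal C_N)=1-\alpha.
\]
\end{theorem}

\begin{proof}
Take $T_n=W_n(1)$. Condition \eqref{eq:H} holds with any exponent $H'\in(H,1)$, so $d_n\le CB_n$ by Proposition \ref{prop:mom}. Therefore, for $0<\delta\le1$,
\begin{equation}\label{eq:cont}
\limsup_n\sup_{|t-s|\le\delta}\E|W_n(t)-W_n(s)|\le\limsup_n\frac{d_{\lceil n\delta\rceil}}{B_n}\le C\delta^H.
\end{equation}
By Fatou's lemma, $\E|Z(t)-Z(s)|\le C|t-s|^H$. Hence $Z$ has a measurable version, and $\E V<\infty$.

We show next that $V>0$. By regular variation, $t^{-H}Z(t)$ has the law of $Z(1)$. So the variables $\phi_i=1\wedge2^{iH}|Z(2^{-i})|$ have a common positive mean. Apply Proposition \ref{prop:cov} at the times $\lfloor n2^{-i}\rfloor$ and $\lfloor n2^{-j}\rfloor$, and let $n\to\infty$. This gives
\[
|\Cov(\phi_i,\phi_j)|\le C2^{-(1-H)|i-j|/3}.
\]
The Ces\`aro means of the $\phi_i$ thus converge in $L^2$ to a positive constant. On the other hand, the function $t\mapsto\E[|Z(t)-tZ(1)|\mathbf 1_{\{V=0\}}]$ is continuous with integral $0$, so it vanishes identically. On $\{V=0\}$ we therefore have $\phi_i\le2^{-i(1-H)}|Z(1)|\to0$ a.s. It follows that $\PP(V=0)=0$.

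For $p\ge1$ let
\[
V_n^{(p)}=\frac1p\sum_{i=1}^p\Big|W_n\Big(\frac ip\Big)-\frac ipW_n(1)\Big|,
\]
and define $V^{(p)}$ in the same way from $Z$. By \eqref{eq:cont} and its analogue for $Z$,
\begin{equation}\label{eq:riemann}
\limsup_n\E\big|V_n/B_n-V_n^{(p)}\big|+\E\big|V-V^{(p)}\big|\le Cp^{-H}.
\end{equation}
Hence $(T_n,V_n/B_n)\Rightarrow(Z(1),V)$, and so $\bar S_N/V_N\Rightarrow G$.

Let $f:\R^2\to\R$ be bounded and Lipschitz. By Proposition \ref{prop:cov} with $t_i=i/p$, and by Lemma \ref{lem:slln}, the logarithmic averages of $f(T_k,V_k^{(p)})$ converge a.s.\ to $\E f(Z(1),V^{(p)})$. By \eqref{eq:riemann}, those of $f(T_k,V_k/B_k)$ converge in $L^1$ to $\E f(Z(1),V)$. Furthermore,
\[
\frac{S_k-kS_N/N}{B_k}=T_k-r(k,N)T_N,\qquad
\frac1{h_N}\sum_{k\le N}\frac{r(k,N)}k\,\E|T_N|=O\Big(\frac1{\log N}\Big).
\]
So the limit does not change when $\mu$ is replaced by $S_N/N$. Since $V>0$ a.s., the continuous mapping theorem, applied along almost surely convergent subsequences, gives $\hat G_N\Rightarrow G$ in probability. In particular the quantiles $q_u$ are bounded in probability, which proves the assertion on the length.

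Finally, let $G$ have no atoms, and identify laws with their distribution functions. Then $\sup_x|\hat G_N(x)-G(x)|\to0$ in probability, and hence $G(q_u)\to u$ in probability. Also $G(\bar S_N/V_N)$ is asymptotically uniform on $[0,1]$. When $V_N>0$, the event $\mu\in\mathcal C_N$ means that $q_{\alpha/2}\le\bar S_N/V_N\le q_{1-\alpha/2}$. Its probability therefore tends to $1-\alpha$.
\end{proof}

\begin{remark}
Suppose that $X_0^2$ has tail index $\kappa\in(1,2)$ and that the partial sums have a stable scaling limit with $B_n=n^{1/\kappa}$. Limits of this kind for squared GARCH($1,1$) processes are discussed in \cite{BKS}. The resampling method of \cite{TD} requires the choice of an order $\mathfrak p<\kappa$, and gives intervals whose length has order $N^{1/\mathfrak p-1}$. The interval $\mathcal C_N$ involves no such choice, and its length has the smaller order $N^{1/\kappa-1}$. If instead the covariances of the squares are summable, the limit is Brownian \cite{NW}, and the same interval has length of order $N^{-1/2}$. These statements are asymptotic. Theorem \ref{thm:main}(3) shows that logarithmic averages converge slowly, and we make no claim about coverage in small samples.
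\end{remark}

\end{document}
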